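# DIFFUSION COMPOSITION BY THREE LINES: SHORT PROOFS OF THE PRECISION AND QUERY LAWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much analysis is needed to determine when two conditional diffusion scores can be composed? For a Gaussian background and bounded positive likelihoods, Anonymous (2026) found the optimal precision exponent, the optimal deterministic query order, and the optimal low-rank bias. We give short, self-contained proofs of all three theorems under the original hypotheses. The recovery bounds follow from two applications of Hadamard's three-lines theorem. The query lower bound follows from Parseval's identity, once one likelihood perturbation is chosen to be the derivative of the other. Hermite expansions, Mehler's formula, periodization, and interpolation kernels are not needed. The same hard family gives the randomized query lower bound that the original paper left open.

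## 1 INTRODUCTION

Adding the noisy scores of two conditions does not in general give the noisy score of their conjunction, because Gaussian smoothing does not commute with multiplication. Anonymous (2026), henceforth *the source paper*, treats recovery of the joint score as an inverse problem. Its central result matches upper and lower bounds in the source error and in the number of queries (Theorems 1 and 2). A companion result measures the cost of discarding correlations (Theorem 3). We keep this numbering.

**Why is there a shorter proof?** The Gaussian smoothing of a bounded function is entire, and grows at most like a Gaussian in imaginary directions. If it is small on real space, the three-lines theorem keeps it small at complex points. Close to real space, this gives a derivative bound and hence a sampling inequality. Farther away, it controls deconvolution, which is an average over imaginary shifts.

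**Relation to prior work.** The source paper contains the only earlier proofs we know. From it we retain:

- the fitting residual, the cross-product $u\nabla\widehat u-\widehat u\nabla u$, and its integration from the origin;
- conditioning on one block and measuring errors with Gaussian weights;
- the sine/cosine witnesses and the zero-answer adversary;
- the smoothing and covariance interpolation of its Appendix I, which we reuse for Theorem 3.

The other tools are classical. Complex-analytic convexity is used for backward evolution equations by Miller (1975) and for analytic continuation by Trefethen (2019). Batenkov et al. (2019) extrapolate entire functions from windowed samples. Deducing a sampling inequality from a Bernstein inequality is standard for bandlimited functions; see Olevskii and Ulanovskii (2011) for Beurling's sharp sampling theorem. Deconvolution by imaginary shifts is the inversion of the Weierstrass transform (Hirschman and Widder, 1955). Returning an admissible input that fits the data is a basic device of optimal recovery (Traub et al., 1988). Our randomized bound uses Bakhvalov's averaging method with a Gaussian prior, following Heinrich (1992); see also Kunsch (2017).

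**Contributions and scope.** What is new is the three-lines proof of the recovery bound and the positive-definite hard family, with its randomized consequence. The remaining arguments are shortened versions of those in the source paper. We assume none of that paper's lemmas. We do not revisit its experiments, its sampler analysis, or its hard-condition and non-Gaussian extensions.

## 2 THE GAUSSIAN SCORE-ORACLE MODEL

Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Fix $0<m<1<M$ and put $b=\min\{1-m,M-1\}$. A likelihood is *admissible* if it is measurable with values in $[m,M]$. For $\|R\|<1$, let

$$
(U,V)\sim N(0,\Sigma_R),\qquad \Sigma_R=\begin{pmatrix}I_p&R\\R^\top&I_q\end{pmatrix},\qquad
w_{f,g}(\mu)=\mathbb E\,f(\mu_U+U)\,g(\mu_V+V).
$$

The target is $Z_R(\mu)=\nabla\log w_{f,g}(\mu)$ for unknown admissible $f,g$. Admissibility is translation invariant, so in Theorems 1 and 2 we take $\mu=0$ and write $Z(f,g)$.

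Let $\rho_1\ge\dots\ge\rho_r>0$ be the nonzero singular values of $R$. After a rotation in each block, $R$ has upper left corner $D=\operatorname{diag}(\rho_1,\dots,\rho_r)$ and is zero elsewhere. Put $S=I_r-D^2$. The first $r$ coordinates of each block are *active* and the others are *passive*. We identify $\mathbb R^r$ with the active subspace. A function on $\mathbb R^r$ is extended to a block by ignoring the passive coordinates.

For an $r\times r$ matrix $\Gamma\succ0$, let $H_\Gamma$ denote convolution with $N(0,\operatorname{diag}(\Gamma,I))$. Given $\Gamma_A,\Gamma_B\succ0$, a query returns one of the full vectors

$$
q_A=\nabla\log H_{\Gamma_A}f,\qquad q_B=\nabla\log H_{\Gamma_B}g
$$

at any chosen point, with an arbitrary error of norm at most $\delta\in[0,1]$. The *same-noise* case is $\Gamma_A=\Gamma_B=I_r$. Let $\mathcal R_{Q,\delta}$ be the minimax Euclidean error of deterministic adaptive algorithms with at most $Q$ queries. Let $\mathcal R_{\infty,\delta}$ be the minimax error when both noisy fields are given in full.

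In Theorems 1 and 2 and their proofs, positive constants $c,C$ depend only on $r,D,\Gamma_A,\Gamma_B,m,M$, and on the exponent $\beta$ where it appears. **They do not depend on $p$ or $q$.**

## 3 SOURCE SMOOTHING SETS THE PRECISION EXPONENT

For $r\ge1$, define

$$
\alpha_*=\min\left\{1,\ \lambda_{\min}(\Gamma_A^{-1/2}S\Gamma_A^{-1/2}),\ \lambda_{\min}(\Gamma_B^{-1/2}S\Gamma_B^{-1/2})\right\}.
$$

This is the largest $\alpha\le1$ with $\alpha\Gamma_A\preceq S$ and $\alpha\Gamma_B\preceq S$. Call an exponent $\beta$ *allowed* if $0<\beta<\alpha_*$, or if $\beta=\alpha_*=1$.

**Theorem 1** (Precision exponent and stability threshold). *For every allowed $\beta$ and $0<\delta\le1$,*

$$
c\,\delta^{\alpha_*}\le\mathcal R_{\infty,\delta}\le C_\beta\,\delta^\beta. \tag{1}
$$

*Hence $\log\mathcal R_{\infty,\delta}/\log\delta\to\alpha_*$ as $\delta\downarrow0$. Moreover, $\mathcal R_{\infty,\delta}=O(\delta)$ exactly when $\Gamma_A\preceq S$ and $\Gamma_B\preceq S$. In the same-noise case, $\alpha_*=1-\rho_1^2$.*

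**Mechanism.** The target depends on $f$ only through $H_Sf$, while the oracle describes $H_{\Gamma_A}f$. In the decomposition

$$
S-\Gamma_A=(S-\alpha_*\Gamma_A)-(1-\alpha_*)\Gamma_A,
$$

the first term corresponds to a real Gaussian shift and the second to an imaginary one. Only the imaginary shift loses precision, and it disappears when $\alpha_*=1$. Appendix B proves the upper bound and Appendix C the lower bound.

## 4 A UNIFORM GRID ATTAINS THE OPTIMAL QUERY ORDER

**Theorem 2** (Pointwise query order). *Let $r\ge1$. For every allowed $\beta$, integer $Q\ge0$, and $0\le\delta\le1$,*

$$
c\max\left\{\delta^{\alpha_*},\ e^{-C(Q+1)^{1/r}}\right\}\le\mathcal R_{Q,\delta}\le C_\beta\left(\delta^\beta+e^{-c_\beta Q^{1/r}}\right). \tag{2}
$$

*In particular, $\Theta((\log(1/\eta))^r)$ exact queries are necessary and sufficient for accuracy $\eta$. The upper bound covers all $p+q$ coordinates. The exponential lower bound holds for a single coordinate, with adaptive queries at arbitrary locations. It also holds for the worst-case expected error of randomized algorithms with at most $Q$ queries.*

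The cases $\delta=0$, $\beta=\alpha_*=1$, and $\beta<\alpha_*$ give the three estimates in Theorem 2 of the source paper.

### 4.1 FITTING AN ADMISSIBLE PAIR

Put $K=1+\max\{\|\Gamma_A^{-1}\|,\|\Gamma_B^{-1}\|\}$ and $\ell=e^{-K-2}/\sqrt r$. For an integer $n\ge1$, define

$$
\mathcal G_n=\left\{x\in\tfrac{\ell}{\sqrt n}\mathbb Z^r:\ |x|\le\sqrt n\right\},\qquad \#\mathcal G_n\le(2n/\ell+1)^r.
$$

Given answers $\widetilde q_A$, the residual of a candidate $\widehat f$ is

$$
E_A=\max_{x\in\mathcal G_n}\left|\nabla H_{\Gamma_A}\widehat f(x)-\widetilde q_A(x)\,H_{\Gamma_A}\widehat f(x)\right|.
$$

Define $E_B$ likewise.

> **Algorithm 1** Grid recovery at order $n$
>
> 1. Query both sources on $\mathcal G_n$.
> 2. Minimize $E_A$ and $E_B$ over admissible step functions on the fixed finite partitions of Appendix B.3.
> 3. Return $Z(\widehat f,\widehat g)$.

Step 2 is a finite convex program. The algorithm is nonadaptive and uses neither $\delta$ nor $\beta$.

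### 4.2 A PERTURBATION PAIRED WITH ITS DERIVATIVE

For the lower bound, take $f=1+\sigma h$ and $g=1+\sigma\,\partial_1h$, with $h$ an odd trigonometric polynomial. After one linear constraint on $h$, the first target coordinate equals

$$
\sigma^2\,\mathbb E\big[\partial_1h(U)\,\partial_1h(V)\big].
$$

This quadratic form is positive definite. Every nonzero perturbation that the queries miss therefore changes the target. Appendix D makes this quantitative.

Table 1: Proof map for Theorems 1 and 2.

| Step | Source paper | This paper |
|---|---|---|
| Small residual | Periodization, de la Vallée–Poussin filter, auxiliary grid | Cell averages of the true likelihood |
| From nodes to all points | Cosine substitution, Fourier tails, discrete reproduction | Three lines and Cauchy's estimate |
| From source to target | Two regimes, one by Hermite interpolation | Three lines and one Gaussian average |
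| Query lower bound | Mehler expansion, bidiagonal inverse, subspace intersection, Hermite sup bounds | One null vector and Parseval |

## 5 LOW-RANK BIAS FOLLOWS FROM COVARIANCE INTERPOLATION

Set $\rho_j=0$ for $j>r$, and let $R_k$ be the rank-$k$ singular-value truncation of $R$.

**Theorem 3** (Gaussian replacement). *Let $\rho_1\le\bar\rho<1$ and $0\le k\le\min(p,q)$. There are $c,C>0$, depending only on $m,M,\bar\rho$, such that*

$$
\sup_{f,g,\mu}|Z_R-Z_{\widetilde R}|\le C\|R-\widetilde R\|\qquad\text{if }\|\widetilde R\|\le\bar\rho, \tag{3}
$$

$$
\sup_{f,g,\mu}|Z_R-Z_{\widetilde R}|\ge c\,\rho_{k+1}\qquad\text{if }\|\widetilde R\|<1\text{ and }\operatorname{rank}\widetilde R\le k. \tag{4}
$$

*Thus $R_k$ has bias at most $C\rho_{k+1}$, which is optimal up to a constant factor.*

The proof is in Appendix E.

## 6 DISCUSSION

The precision exponent, the linear stability threshold, and the query upper bound all come from one stability estimate. The query lower bound comes from positivity, and it survives randomization.

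These theorems count oracle calls. Our convex program can be much larger than the trigonometric program of the source paper, and we claim no improvement in running time. Like that paper, we leave the subleading factor in (1) undetermined when $\alpha_*<1$.

## AI USE STATEMENT

An AI model produced the arguments and text of this paper. The proofs rely on no numerical computation and have not been formally verified.

## REFERENCES

Anonymous. Diffusion Composition as an Inverse Problem: Noise Resolution and Low-Rank Recovery. *Under review at ICLR 2027*, 2026.

Dmitry Batenkov, Laurent Demanet, and Hrushikesh N. Mhaskar. Stable soft extrapolation of entire functions. *Inverse Problems, 35:015011*, 2019.

Stefan Heinrich. Lower bounds for the complexity of Monte Carlo function approximation. *Journal of Complexity, 8:277–300*, 1992.

Isidore I. Hirschman and David V. Widder. *The Convolution Transform*. Princeton University Press, 1955.

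Robert J. Kunsch. High-Dimensional Function Approximation: Breaking the Curse with Monte Carlo Methods. *arXiv:1704.08213*, 2017.

Keith Miller. Logarithmic convexity results for holomorphic semigroups. *Pacific Journal of Mathematics, 58(2)*, 1975.

Alexander Olevskii and Alexander Ulanovskii. On Beurling's sampling theorem in $\mathbb R^n$. *arXiv:1106.0576*, 2011.

Walter Rudin. *Real and Complex Analysis*, third edition. McGraw-Hill, 1987.

Joseph F. Traub, Grzegorz W. Wasilkowski, and Henryk Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.

Lloyd N. Trefethen. Quantifying the ill-conditioning of analytic continuation. *arXiv:1908.11097*, 2019.

## A TWO GAUSSIAN COMPUTATIONS

Write $J\phi=(\phi,\nabla\phi)$, where the gradient always includes the passive coordinates. We bound vectors by testing against real unit vectors $\nu$. For a complex vector $z$ we have $|z|\le\sqrt2\sup_\nu|\nu\cdot z|$, so testing introduces no dimension factor. Dot products are bilinear throughout.

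**Lemma 4** (Complex shifts). *Let $h$ be bounded and measurable on $\mathbb R^p$, and let $\Gamma\succ0$. Then $JH_\Gamma h$ extends to an entire function of the active variables, and*

$$
|JH_\Gamma h(x+iy)|\le C_\Gamma\|h\|_\infty(1+|y|)\,e^{y^\top\Gamma^{-1}y/2}\qquad(x\in\mathbb R^p,\ y\in\mathbb R^r). \tag{5}
$$

*If $0<\alpha\le1$ and $\alpha\Gamma\preceq S$, then for independent $X\sim N(0,S-\alpha\Gamma)$ and $Y\sim N(0,(1-\alpha)\Gamma)$,*

$$
JH_Sh(x)=\mathbb E\,JH_\Gamma h(x+X+iY). \tag{6}
$$

*Proof.* Let $\Lambda=\operatorname{diag}(\Gamma,I)$, and write $\varphi_\Lambda$ for the density of $N(0,\Lambda)$. The kernel is entire, and

$$
H_\Gamma h(x+iy)=\int h(x+s)\,\varphi_\Lambda(s-iy)\,ds,\qquad |\varphi_\Lambda(s-iy)|=\varphi_\Lambda(s)\,e^{y^\top\Gamma^{-1}y/2}.
$$

Differentiation in direction $\nu$ inserts the factor $\nu^\top\Lambda^{-1}(s-iy)$. Its mean absolute value under $\varphi_\Lambda$ is at most $\|\Lambda^{-1}\|^{1/2}+\|\Lambda^{-1}\||y|$. This proves (5).

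Next, $\mathbb Ee^{ik\cdot(X+iY)}=e^{-k^\top(S-\Gamma)k/2}$. Inserting this in $\varphi_\Gamma(z)=(2\pi)^{-r}\int e^{ik\cdot z-k^\top\Gamma k/2}dk$ gives $\mathbb E\varphi_\Gamma(x+X+iY)=\varphi_S(x)$ on $\mathbb R^r$. Multiply by the passive density, convolve with $h$, and differentiate to obtain (6). The interchanges are valid because $\alpha>0$ makes both $\int e^{-\alpha k^\top\Gamma k/2}dk$ and $\mathbb E(1+|Y|)e^{Y^\top\Gamma^{-1}Y/2}$ finite. ∎

**Lemma 5** (Conditioning on one block). *For bounded measurable $h$ and admissible $g$,*

$$
|Jw_{h,g}(0)|\le C\left(\mathbb E\,|JH_Sh(RV)|^2\right)^{1/2}.
$$

*Proof.* The vector $U-RV$ is independent of $V$ and has covariance $\operatorname{diag}(S,I)$. With $\psi=H_Sh$, it follows that

$$
w_{h,g}(\mu)=\int g(v)\,\varphi_{I}(v-\mu_V)\,\psi\big(\mu_U+R(v-\mu_V)\big)\,dv.
$$

The value at zero is $\mathbb E[g(V)\psi(RV)]$. The derivative at zero in a unit direction $(\nu,\nu')$ is

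$$
\mathbb E\left[g(V)\big((\nu'\cdot V)\,\psi(RV)+(\nu-R\nu')\cdot\nabla\psi(RV)\big)\right].
$$

Apply Cauchy–Schwarz. ∎

Note that $RV$ lies in the active subspace. For admissible pairs, $H_{\Gamma_A}f,H_{\Gamma_B}g\ge m$ and $w_{f,g}\ge m^2$. The two lemmas therefore give $|q_A|,|q_B|,|Z(f,g)|\le C$.

## B THE UPPER BOUNDS

### B.1 THREE LINES AND SAMPLING

We use Hadamard's theorem in the following form (Rudin, 1987, Theorem 12.8). Let $F$ be bounded and continuous on $0\le\operatorname{Im}\zeta\le1$ and holomorphic inside. If $|F|\le M_0$ on the lower edge and $|F|\le M_1$ on the upper edge, then $|F(i\theta)|\le M_0^{1-\theta}M_1^\theta$ for $0\le\theta\le1$.

**Lemma 6** (Smallness at complex points). *Let $\psi$ be entire on $\mathbb C^r$ with $|\psi(x+iy)|\le e^{P(y)}$, where $P$ is a nonnegative quadratic form. If $|\psi|\le\varepsilon$ on $\mathbb R^r$ for some $\varepsilon>0$, then*

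$$
|\psi(x+iy)|\le\varepsilon^{1-\theta}e^{P(y)/\theta}\qquad(0<\theta\le1).
$$

*Proof.* Take $F(\zeta)=\psi(x+\zeta y/\theta)$, $M_0=\varepsilon$, and $M_1=e^{P(y)/\theta^2}$. ∎

We localize with Gaussian factors, using $|e^{-\kappa z\cdot z}|=e^{-\kappa|x|^2+\kappa|y|^2}$ for $z=x+iy$.

**Lemma 7** (Sampling). *Let $\phi$ be entire on $\mathbb C^r$ with $|\phi(x+iy)|\le e^{K|y|^2}$, and suppose $|\phi|\le\eta$ on $\mathcal G_n$. Then, for $0<\kappa\le1$,*

$$
|\phi(x)|\le2(\eta+e^{-\kappa n})\,e^{\kappa|x|^2}\qquad(x\in\mathbb R^r).
$$

*Proof.* Put $\psi(z)=e^{-\kappa z\cdot z}\phi(z)$ and $s=\sup_{\mathbb R^r}|\psi|\le1$. We must show $s\le2(\eta+e^{-\kappa n})$, so we may assume $s\ge e^{-n}$. Lemma 6 with $\theta=1/n$ gives

$$
|\psi(x+iy)|\le s^{1-1/n}e^{n(K+1)|y|^2}\le e^{K+2}s\qquad\text{for }|y|\le n^{-1/2}.
$$

By Cauchy's estimate on discs of radius $n^{-1/2}$, the function $\psi$ is Lipschitz on $\mathbb R^r$ with constant $e^{K+2}s\sqrt n$.

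On the whole lattice $(\ell/\sqrt n)\mathbb Z^r$ we have $|\psi|\le\eta+e^{-\kappa n}$, because lattice points outside $\mathcal G_n$ satisfy $|x|^2>n$. Every real point is within $\ell\sqrt r/(2\sqrt n)=e^{-K-2}/(2\sqrt n)$ of the lattice. Hence $s\le\eta+e^{-\kappa n}+s/2$. ∎

### B.2 A SMALL RESIDUAL GIVES A SMALL TARGET ERROR

**Proposition 8** (Stability). *For each allowed $\beta$ there is $\kappa>0$ such that all admissible $\widehat f,\widehat g$ satisfy*

$$
|Z(\widehat f,\widehat g)-Z(f,g)|\le C\varepsilon^\beta,\qquad \varepsilon=E_A+E_B+\delta+e^{-\kappa n}.
$$

*Proof.* Fix $0<\kappa\le1/20$. If $\beta<1$, then $\beta<\alpha_*$, and we take $\kappa$ small enough that

$$
(1-\alpha_*)(1+6\kappa\|\Gamma\|)<1-\beta\qquad\text{for }\Gamma=\Gamma_A,\Gamma_B. \tag{7}
$$

It suffices to bound $|Z(\widehat f,g)-Z(f,g)|$ uniformly over admissible $g$. Exchanging the blocks then bounds $|Z(\widehat f,\widehat g)-Z(\widehat f,g)|$. Write

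$$
\Gamma=\Gamma_A,\qquad u=H_\Gamma f,\qquad \widehat u=H_\Gamma\widehat f,\qquad t=\widehat u(0)/u(0),\qquad h=\widehat f-tf.
$$

Since $0<t\le M/m$, we have $\|h\|_\infty\le C$.

*Step 1: from the grid to the active subspace.* Let $W=u\nabla\widehat u-\widehat u\nabla u$. On $\mathcal G_n$,

$$
|W|=u\,|\nabla\widehat u-q_A\widehat u|\le M(E_A+M\delta).
$$

By (5), $|W(x+iy)|\le C(1+|y|)^2e^{y^\top\Gamma^{-1}y}\le Ce^{K|y|^2}$. Lemma 7, applied to each $\nu\cdot W/C$, gives $|W(x)|\le C\varepsilon e^{\kappa|x|^2}$ on $\mathbb R^r$.

The function $\widehat u/u-t$ vanishes at the origin and has full gradient $W/u^2$, with $u\ge m$. Integrating along the segment $[0,x]$ gives $|J(\widehat u/u-t)(x)|\le C\varepsilon(1+|x|)e^{\kappa|x|^2}$. Since $H_\Gamma h=u\,(\widehat u/u-t)$ and $|Ju|\le C$, the product rule yields

$$
|JH_\Gamma h(x)|\le C\varepsilon\,e^{2\kappa|x|^2}\qquad(x\in\mathbb R^r). \tag{8}
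$$

*Step 2: from $\Gamma$ to $S$.* Take $X,Y$ as in (6), with $\alpha=\alpha_*$. We claim that

$$
\mathbb E\,|JH_\Gamma h(x+iY)|\le C\varepsilon^\beta e^{2\kappa|x|^2}\qquad(x\in\mathbb R^r). \tag{9}
$$

If $\beta=1$, then $Y=0$ and this is (8). Otherwise put $P(y)=\frac12y^\top\Gamma^{-1}y+3\kappa|y|^2$. By (5) and (8), Lemma 6 applies to $C^{-1}e^{-2\kappa z\cdot z}\,\nu\cdot JH_\Gamma h(z)$. With $\theta=1-\beta$, it gives

$$
|JH_\Gamma h(x+iy)|\le C\varepsilon^\beta e^{2\kappa|x|^2}e^{P(y)/(1-\beta)}.
$$

Now $P(y)\le\frac12(1+6\kappa\|\Gamma\|)\,y^\top\Gamma^{-1}y$, and $Y^\top\Gamma^{-1}Y$ has the law of $(1-\alpha_*)\chi_r^2$. Thus (7) makes $\mathbb Ee^{P(Y)/(1-\beta)}$ finite, which proves (9).

Combining (6) and (9) gives $|JH_Sh(x)|\le C\varepsilon^\beta\,\mathbb Ee^{2\kappa|x+X|^2}$ on $\mathbb R^r$.

*Step 3: the target.* The vectors $X$ and $RV$ are centered Gaussians in $\mathbb R^r$ with covariance at most $I_r$. Take them independent. Their sum has covariance at most $2I_r$, and $4\kappa<1/4$. Lemma 5 and Jensen's inequality therefore give

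$$
|Jw_{h,g}(0)|\le C\varepsilon^\beta\left(\mathbb Ee^{4\kappa|RV+X|^2}\right)^{1/2}\le C\varepsilon^\beta.
$$

Finally, $w_{\widehat f,g}=t\,w_{f,g}+w_{h,g}$, so

$$
Z(\widehat f,g)-Z(f,g)=\frac{\nabla w_{h,g}(0)-w_{h,g}(0)\,Z(f,g)}{w_{\widehat f,g}(0)}.
$$

The denominator is at least $m^2$, and $|Z(f,g)|\le C$. ∎

### B.3 A FINITE FIT AND THE QUERY COUNT

The true $f$ has residual at most $M\delta$. We check that a fixed finite-dimensional family does almost as well.

The entries of $JH_{\Gamma_A}f(x)$, for $x\in\mathcal G_n$, are integrals of $f$ against finitely many known kernels in $L^1(\mathbb R^p)$. Choose finitely many disjoint cubes such that each kernel is within $e^{-n}/(p+1)$ in $L^1$ of a linear combination of their indicators. The candidates in Algorithm 1 take a constant value in $[m,M]$ on each cube and equal $1$ elsewhere. The residual is convex and continuous in these values, so it has a minimizer. We take the one of least Euclidean norm.

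Let $\bar f$ be the candidate formed from the cube averages of $f$. Since $f-\bar f$ integrates to zero on each cube, $|JH_{\Gamma_A}(f-\bar f)|\le Me^{-n}$ on $\mathcal G_n$. Also $|\widetilde q_A|\le C$. The minimizer therefore has $E_A\le M\delta+Ce^{-n}$. The same construction applies to $g$.

By Proposition 8, Algorithm 1 has error at most $C(\delta^\beta+e^{-\beta\kappa n})$. Choose the largest $n\ge1$ with $2(2n/\ell+1)^r\le Q$, so that $n\ge cQ^{1/r}$. If no such $n$ exists, then $Q\le C$, and returning zero has error at most $C$. This proves the upper bound in (2). Since $\mathcal R_{\infty,\delta}\le\mathcal R_{Q,\delta}$ for every $Q$, the upper bound in (1) follows. ∎

## C THE INFORMATION LOWER BOUND

Let $\delta>0$. For $k\in\mathbb R^r$ and $0<a\le b$, compare the admissible pairs $(1,g)$ and $(f,g)$, where

$$
f(x)=1+a\sin(k\cdot x),\qquad g(x)=1+b\cos(Dk\cdot x).
$$

The source score of $f$ has norm at most $(a|k|/m)e^{-k^\top\Gamma_Ak/2}$. If this is at most $\delta$, both pairs are consistent with the zero $A$-field and the exact $B$-field.

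For $(1,g)$, the $U$-part of the target is zero. For $(f,g)$,

$$
\nabla_{\mu_U}w_{f,g}(0)=ak\;\mathbb E\left[\cos(k\cdot U)+\tfrac b2\cos(k\cdot U+Dk\cdot V)+\tfrac b2\cos(k\cdot U-Dk\cdot V)\right].
$$

The cosine of a centered Gaussian has positive mean, and the last argument has variance $k^\top Sk$. The two targets thus differ by at least

$$
\frac{ab|k|}{2M^2}\,e^{-k^\top Sk/2}. \tag{10}
$$

Any algorithm errs by at least half of this on one of the pairs, even with complete fields.

If $\alpha_*=1$, take $k$ to be the first coordinate vector and $a=bm\delta$. The source score is at most $\delta$, and (10) is at least $c\delta$.

If $\alpha_*<1$, assume by symmetry that $\Gamma_A$ attains the minimum defining $\alpha_*$. Choose $k_0$ with $k_0^\top\Gamma_Ak_0=2$ and $k_0^\top Sk_0=2\alpha_*$. Set

$$
t=\sqrt{1+\log(1/\delta)},\qquad k=tk_0,\qquad a=t^{-1}\min\{b,\ m/|k_0|\}.
$$

The source score is at most $e^{-t^2}\le\delta$, and (10) is at least $ce^{-\alpha_*t^2}\ge c'\delta^{\alpha_*}$.

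This proves the lower bound $c\delta^{\alpha_*}$ in (1) and (2). The remaining assertions of Theorem 1 follow from (1), since $\alpha_*=1$ exactly when $\Gamma_A,\Gamma_B\preceq S$. ∎

## D THE QUERY LOWER BOUND

### D.1 A POSITIVE-DEFINITE TARGET

In this appendix $\delta=0$ and the likelihoods depend only on active coordinates. We write $U,V$ for the active parts. Let $N$ be the least positive integer with $N^r>(r+1)Q+1$, so that $N\le C(Q+1)^{1/r}$. For $\Omega=N^{-1/2}\{1,\dots,N\}^r$ and $a\in\mathbb R^\Omega$, put

$$
h_a(x)=\sum_{\omega\in\Omega}\frac{a_\omega}{\omega_1}\sin(\omega\cdot x),\qquad
k_a(x)=\partial_1h_a(x)=\sum_{\omega\in\Omega}a_\omega\cos(\omega\cdot x).
$$

**Lemma 9** (Positivity). *The quadratic form $\mathcal B(a)=\mathbb E[k_a(U)k_a(V)]$ satisfies $\mathcal B(a)\ge e^{-CN}|a|^2$.*

*Proof.* Write $U=T+T_1$ and $V=T+T_2$, with independent $T\sim N(0,D)$ and $T_1,T_2\sim N(0,I-D)$. Conditioning on $T$ gives

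$$
\mathcal B(a)=\mathbb E\Big(\sum_\omega a_\omega\,e^{-\omega^\top(I-D)\omega/2}\cos(\omega\cdot T)\Big)^2.
$$

Each exponential factor is at least $e^{-rN/2}$. On the cube $[-\pi\sqrt N,\pi\sqrt N]^r$, the density of $T$ is at least $(2\pi)^{-r/2}e^{-\pi^2rN/(2\rho_r)}$. The cosines are orthogonal on this cube for Lebesgue measure, with squared norm $\frac12(2\pi\sqrt N)^r$. Restricting the expectation to the cube proves the claim. ∎

Let $\mathcal E=\{a:\mathbb Ek_a(U)=0\}$. Its dimension $d$ satisfies $(r+1)Q<d\le N^r$. For $a\in\mathcal E$, define

$$
f_a=1+\sigma h_a,\qquad g_a=1+\sigma k_a,\qquad \sigma=\tfrac12\,bN^{-2r}.
$$

Cauchy–Schwarz gives $\|h_a\|_\infty,\|k_a\|_\infty\le N^r|a|$, so this pair is admissible whenever $|a|\le2N^r$. Since $h_a$ is odd and $k_a$ is even with mean zero, $w_{f_a,g_a}(0)=1$. The first target coordinate is therefore

$$
Z_1(f_a,g_a)=\sigma\,\mathbb E\big[k_a(U)(1+\sigma k_a(V))\big]=\sigma^2\mathcal B(a). \tag{11}
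$$

### D.2 DETERMINISTIC ALGORITHMS

Run the algorithm on the pair with $a=0$, for which every answer is zero. At each queried point, a zero answer for $(f_a,g_a)$ amounts to $r$ homogeneous linear conditions on $a$: the active gradient of $H_{\Gamma_A}h_a$ or of $H_{\Gamma_B}k_a$ must vanish. Since $rQ<d$, some unit vector $a\in\mathcal E$ satisfies all these conditions.

The algorithm makes the same queries and returns the same output for $0$ and for $a$. By (11) and Lemma 9, its error in the first coordinate on one of them is at least

$$
\tfrac12\sigma^2e^{-CN}\ge c\,e^{-C'(Q+1)^{1/r}}.
$$

This completes the proof of (2). ∎

### D.3 RANDOMIZED ALGORITHMS

This subsection proves the last sentence of Theorem 2, which goes beyond the source paper. As usual, a randomized algorithm is jointly measurable in its seed and the answers it receives.

Fix the seed and draw $a$ from the standard Gaussian on $\mathcal E$. Each answer is determined by $r+1$ linear forms in $a$, namely the value and active gradient of the smoothed perturbation. If a smoothed likelihood vanishes at the queried point, define the answer to be zero. This happens only for inadmissible pairs.

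Reveal these linear forms to the algorithm. Orthonormalize them as they arrive, skip redundant ones, and add further forms at the end. We may then assume that the algorithm sees $a\cdot\nu_1,\dots,a\cdot\nu_{d-1}$, where $\nu_1,\dots,\nu_d$ is an orthonormal basis of $\mathcal E$ and each $\nu_j$ is determined by the preceding values. By rotation invariance and induction on $j$, the numbers $a\cdot\nu_j$ are independent standard Gaussians.

Condition on the revealed values. Only $\xi=a\cdot\nu_d\sim N(0,1)$ remains random, and the first output coordinate $\widehat Z_1$ satisfies

$$
|\sigma^2\mathcal B(a)-\widehat Z_1|=\sigma^2\mathcal B(\nu_d)\,|(\xi-\xi_0)^2-s|
$$

for some fixed reals $\xi_0,s$. The set where $|(\xi-\xi_0)^2-s|\le1/8$ has length at most $1$, and hence probability below $1/2$. Unconditionally, Markov's inequality gives $\mathbb P(|a|>2N^r)\le1/4$.

With probability at least $1/4$, the pair is therefore admissible and the error is at least $\sigma^2e^{-CN}/8$. Averaging over the seed and applying Fubini's theorem gives a fixed admissible pair with expected error at least $\sigma^2e^{-CN}/32\ge c\,e^{-C'(Q+1)^{1/r}}$. ∎

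## E LOW-RANK REPLACEMENT

**Upper bound.** Put $\tau=(1-\bar\rho)/2$, and let $F,G$ be the convolutions of $f,g$ with $N(0,\tau I)$. Differentiating the kernel in unit directions gives $|\nabla F|,|\nabla G|\le M/\sqrt\tau$ and $\|\nabla^2F\|,\|\nabla^2G\|\le2M/\tau$.

Let $\Delta=\widetilde R-R$. For $0\le s\le1$, let $w_s$ be the function $w_{f,g}$ with cross-correlation $R+s\Delta$. Then $w_s(\mu)=\mathbb E_s[FG]$, where $\mathbb E_s$ integrates against $N(\mu,\Lambda_s)$ and $\Lambda_s=\Sigma_{R+s\Delta}-\tau I\succ0$.

The Gaussian density satisfies $\partial_s\varphi_{\Lambda_s}=\frac12\operatorname{tr}(\dot\Lambda_s\nabla^2\varphi_{\Lambda_s})$. Integrating by parts gives Price's identity, which we then differentiate in $\mu$:

$$
\partial_sw_s=\mathbb E_s\big[\nabla F^\top\Delta\,\nabla G\big],\qquad
\partial_s\nabla w_s=\mathbb E_s\begin{pmatrix}(\nabla^2F)\,\Delta\,\nabla G\\(\nabla^2G)\,\Delta^\top\nabla F\end{pmatrix}.
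$$

Both have norm at most $C\|\Delta\|$. Since $w_s\ge m^2$ and $|\nabla w_s|\le C$, the quotient rule gives $|\partial_s\nabla\log w_s|\le C\|\Delta\|$. Integrating over $s$ proves (3). For $\widetilde R=R_k$, we have $\|\Delta\|=\rho_{k+1}$.

**Lower bound.** We may assume $k<r$. The span of the top $k+1$ right singular vectors of $R$ contains a unit vector $\nu'\in\ker\widetilde R$. Then $|R\nu'|\ge\rho_{k+1}$. Put $\nu=R\nu'/|R\nu'|$ and

$$
f(x)=1+b\sin(\nu\cdot x),\qquad g(y)=1+b\cos(\nu'\cdot y).
$$

If $\nu\cdot U$ and $\nu'\cdot V$ have correlation $\gamma$, the derivative of $w_{f,g}$ at zero in direction $(0,\nu')$ is

$$
-b^2\,\mathbb E[\sin(\nu\cdot U)\sin(\nu'\cdot V)]=-b^2e^{-1}\sinh\gamma.
$$

Under $\widetilde R$ we have $\gamma=0$, while under $R$ we have $\gamma\ge\rho_{k+1}$. Since $w_{f,g}\le M^2$, the two scores differ by at least $b^2\rho_{k+1}/(eM^2)$. This proves (4). ∎
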